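\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rnk}{rank}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\Prb}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\cond}[2]{\mathbb{E}\left[\left. #1 \right\vert #2 \right]}
\newcommand{\condPrb}[2]{\mathbb{P}\left[\left. #1 \right\vert #2 \right]}
\newcommand{\linspan}[1]{\mathrm{span}\left[ #1 \right]}

\begin{document}

\title[Descent of Adaptive Linear Solvers]{A Short Proof of Descent for Adaptive, Randomized, Iterative Linear Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

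\begin{abstract}
Row-action and column-action linear solvers allow great freedom in the choice of search directions, so guarantees that cover many selection rules at once are valuable. The main theorem of Patel, Jahangoshahi and Maldonado states that the error of any $N$-Markovian, exploratory solver decreases strictly along stopping times with $\mathbb{E}[\tau_k] \leq k[1+N\rnk(A)/\pi]$. In this work, we prove that theorem using only the Pythagorean identity and a geometric waiting time, and we obtain the optimal bound $kN/\pi$. We also show, by a $3\times 3$ example, that the determinantal rate in the original proof and the two convergence corollaries drawn from it are false as stated. Finally, we show that our proof gives a geometric rate with probability one once the exploratory condition holds with a margin, and that any uniform rate requires such a margin.
\end{abstract}

\maketitle

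\section{Introduction}
\label{section-introduction}
Row-action and column-action methods solve a linear system by a sequence of cheap orthogonal projections. The directions of projection can be chosen greedily \cite{agmon1954,motzkin1954}, at random \cite{strohmer2009,leventhal2010,gower2015}, or by a mixture of the two \cite{bai2018,haddock2019,gower2019}. To treat these choices together, Patel, Jahangoshahi and Maldonado \cite{PJM2021} introduced the class of $N$-Markovian, exploratory methods. Roughly, such a method remembers only $N$ iterations, and it moves within $N$ iterations with probability at least $\pi$. Their main theorem \cite[Theorem 4.6]{PJM2021} supplies stopping times $\tau_k$ and random variables $\gamma_k \in [0,1)$ for which the errors $y_t$ satisfy
\begin{equation} \label{eq-original}
\E{\tau_k} \leq k[1+N\rnk(A)/\pi]
\quad\text{and}\quad
\norm{y_{\tau_{k+1}}}^2 \leq \gamma_k \norm{y_{\tau_k}}^2 .
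\end{equation}

The argument in \cite{PJM2021} has several layers. It compares the span of the iterates with the span of the search directions, bounds the time at which the former stops growing, and then applies an extension \cite{PJM2019} of Meany's determinantal inequality \cite{meany1969}. The later treatment of block methods \cite{PJM2022} follows the same plan, and we know of no other proof. Moreover, the comparison of the two spans is incorrect, as we will see.

Here, we prove \eqref{eq-original} with no comparison of spans, no dimension count and no determinant. The entire proof consists of Lemma \ref{lemma-wait} and the few lines under Theorem \ref{theorem-main}, and it improves the bound on $\E{\tau_k}$ to the optimal $kN/\pi$. Both ingredients are familiar. The Pythagorean identity is the usual starting point for these solvers (e.g., \cite{strohmer2009,gower2019}), and the geometric waiting time is the first step in the proof of \cite[Lemma 4.5]{PJM2021}. Our observation is that nothing else is needed.

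The proof can be this short because \eqref{eq-original} does not require $\gamma_k$ to stay away from one. Since \cite{PJM2021} goes on to deduce rates from its particular $\tau_k$ and $\gamma_k$, we also determine what survives of those deductions. We recover the original stopping times, together with a corrected determinantal factor (Corollary \ref{corollary-original}). We show that the hypotheses of \cite[Corollaries 4.7 and 4.9]{PJM2021} do not imply convergence to a solution, so that no proof can deliver those two statements (Proposition \ref{proposition-counter}). We then obtain a geometric rate under a quantitative form of the exploratory condition (Corollary \ref{corollary-rate}), which is also necessary for a uniform rate (Proposition \ref{proposition-necessary}).

The paper proceeds as follows. In \S\ref{section-method}, we recall the methods under study. In \S\ref{section-notation}, we fix notation. In \S\ref{section-main}, we prove the main theorem and then the complements just described. In \S\ref{section-applications}, we verify the quantitative condition for the standard families of solvers. In \S\ref{section-conclusion}, we summarize. Numbered results of \cite{PJM2021,PJM2022} refer to the arXiv versions.

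\section{The Generic Adaptive Method}
\label{section-method}
We work in the setting of \cite[\S2]{PJM2021}. Let $A \in \mathbb{R}^{n\times d}$ and $b \in \mathbb{R}^n$ form a consistent system. A method is initialized with $x_0 \in \mathbb{R}^d$ and auxiliary information $\zeta_{-1}$. At iteration $t$, a possibly random rule uses $A$, $b$ and the past to produce a vector $w_t$ and new information $\zeta_t$. A row-action method and a column-action method then set, respectively,
\begin{equation} \label{eq-updates}
x_{t+1} = x_t + \frac{A'w_tw_t'(b-Ax_t)}{\norm{A'w_t}^2}
\quad\text{and}\quad
x_{t+1} = x_t + \frac{w_tw_t'A'(b-Ax_t)}{\norm{Aw_t}^2}.
\end{equation}
Primes denote transposes and norms are Euclidean. As the formulas require, the denominators are nonzero.

In the row-action case, put $M=A$ and $y_t = x_t-x^*$, where $x^*$ is the solution nearest to $x_0$. In the column-action case, put $M=A'$ and $y_t=Ax_t-b$. Both updates become
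\begin{equation} \label{eq-recursion}
y_{t+1} = y_t - c_tu_t, \qquad u_t = \frac{M'w_t}{\norm{M'w_t}}, \qquad c_t = u_t'y_t ,
\end{equation}
and every $y_t$ and $u_t$ lies in $\row(M)$. Since $u_t \perp y_{t+1}$, we have the Pythagorean identity
\begin{equation} \label{eq-pythagoras}
\norm{y_{t+1}}^2 = \norm{y_t}^2 - c_t^2 .
\end{equation}
In particular, $\norm{y_t}$ never increases.

\section{Notation}
\label{section-notation}
Let $r=\rnk(A)=\dim\row(M)$. For $1 \leq m \leq t+1$, let
\[
\mathcal{F}^t_m = \sigma(\zeta_{t-m},x_{t-m+1},w_{t-m+1},\ldots,w_{t-1},\zeta_{t-1},x_t)
\]
describe the last $m$ iterations. The full history is $\mathcal{F}^t=\mathcal{F}^t_{t+1}$, and we set $\mathcal{F}^t_m=\mathcal{F}^t$ for $m>t+1$. Stopping times are taken with respect to $\lbrace \mathcal{F}^t \rbrace$, and relations between random variables hold with probability one. We call iteration $t$, and its direction $u_t$, \emph{active} if $c_t \neq 0$. For symmetric matrices, $X \succeq Y$ means that $X-Y$ is positive semidefinite.

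\section{Descent and Strong Convergence of the Generic Adaptive Method}
\label{section-main}
We begin with the two hypotheses, which are Definitions 4.3 and 4.4 of \cite{PJM2021}.

\begin{definition}[$N$-Markovian] \label{definition-markov}
A method is $N$-Markovian if, for every $t$, the conditional law of $(w_t,\zeta_t)$ given $\mathcal{F}^t$ equals its conditional law given $\mathcal{F}^t_N$.
\end{definition}

\begin{definition}[Exploratory] \label{definition-exploratory}
An $N$-Markovian method is exploratory with constant $\pi \in (0,1]$ if
\[
\condPrb{u_0,\ldots,u_{N-1} \perp V}{\mathcal{F}^0} \leq 1-\pi
\]
for every proper subspace $V$ of $\row(M)$, every $y_0 \in V\setminus\lbrace 0\rbrace$ and every $\zeta_{-1}$.
\end{definition}

As in \cite{PJM2021}, any state that the method reaches, including its memory, counts as a possible initial state. Thus, Definition \ref{definition-exploratory} applies afresh at each iteration.\footnote{This convention is implicit in \cite{PJM2021}, where the first line of the proof of Lemma 4.5 applies the definition at an arbitrary stopping time; see also \cite[Remark 3.6]{PJM2022}. The theorem is false without it. Take $A=I_2$, $b=0$ and $x_0=(1,1)'$, draw $w_0$ uniformly from the two coordinate vectors, and keep $w_t=w_0$ forever. The bound holds at time zero with $N=2$ and $\pi=1/2$, yet $\norm{y_t}=1$ for all $t \geq 1$.}
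Taking $V=\linspan{y_t}$ gives
\begin{equation} \label{eq-explore}
\condPrb{u_t,\ldots,u_{t+N-1} \perp y_t}{\mathcal{F}^t} \leq 1-\pi
\quad\text{on } \lbrace y_t \neq 0 \rbrace .
\end{equation}
If $r=1$, this $V$ is not proper, but then $u_t$ is parallel to $y_t$ and \eqref{eq-explore} is immediate. We use the two definitions only through \eqref{eq-explore}.

Our one lemma says that if each window of $N$ iterations succeeds with probability at least $\pi$, then a success takes at most $N/\pi$ iterations on average. The main theorem needs only the case $\rho=1$.

\begin{lemma} \label{lemma-wait}
Let $\rho \in (0,1]$, and suppose that, for every $t$,
\begin{equation} \label{eq-window}
\condPrb{\norm{y_{t+N}}^2 < \rho\norm{y_t}^2}{\mathcal{F}^t} \geq \pi
\quad\text{on } \lbrace y_t \neq 0 \rbrace .
\end{equation}
Then the stopping times
\begin{equation} \label{eq-tau}
\tau_0=0, \qquad
\tau_{k+1} = \inf\left\lbrace t>\tau_k : \norm{y_t}^2<\rho\norm{y_{\tau_k}}^2 \text{ or } y_t=0 \right\rbrace
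\end{equation}
satisfy $\E{\tau_k} \leq kN/\pi$.
\end{lemma}
\begin{proof}
Assume the bound for $\tau_k$, and let $D=\tau_{k+1}-\tau_k$. If $y_{\tau_k}=0$, then $D=1$. For fixed $s$, consider the events
\[
B_\ell = \lbrace \tau_k=s,~ y_s \neq 0,~ D>\ell N \rbrace \in \mathcal{F}^{s+\ell N}, \qquad \ell \geq 0 .
\]
On $B_\ell$ we have $0<\norm{y_{s+\ell N}} \leq \norm{y_s}$, so the event in \eqref{eq-window} with $t=s+\ell N$ forces $D \leq (\ell+1)N$. Hence, $\Prb{B_{\ell+1}} \leq (1-\pi)\Prb{B_\ell}$. Iterating and summing over $s$ gives $\Prb{D>\ell N} \leq (1-\pi)^\ell$. Therefore, $\E{D} \leq N\sum_{\ell \geq 0}\Prb{D>\ell N} \leq N/\pi$.
\end{proof}

Since $N/\pi \leq 1+Nr/\pi$, the next result contains \cite[Theorem 4.6]{PJM2021}.

\begin{theorem} \label{theorem-main}
Let $Ax=b$ be consistent and let $Ax_0 \neq b$. Let $\lbrace x_t \rbrace$ be generated by either update in \eqref{eq-updates}, using a method that is $N$-Markovian and exploratory with constant $\pi$. Then there are stopping times $0=\tau_0<\tau_1<\cdots$ and random variables $\gamma_k \in [0,1)$ such that, for all $k \geq 0$,
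\[
\E{\tau_k} \leq kN/\pi
\quad\text{and}\quad
\norm{y_{\tau_{k+1}}}^2 \leq \gamma_k\norm{y_{\tau_k}}^2 .
\]
\end{theorem}
\begin{proof}
If $\norm{y_{t+N}}=\norm{y_t}$, then $c_t=\cdots=c_{t+N-1}=0$ by \eqref{eq-pythagoras}. In that case the error stays at $y_t$, and each of $u_t,\ldots,u_{t+N-1}$ is orthogonal to it. Thus, \eqref{eq-explore} implies \eqref{eq-window} with $\rho=1$. Take $\tau_k$ from Lemma \ref{lemma-wait}, and let $\gamma_k=\norm{y_{\tau_{k+1}}}^2/\norm{y_{\tau_k}}^2$, with $0/0=0$. By \eqref{eq-tau}, $\gamma_k<1$.
\end{proof}

The bound $kN/\pi$ is optimal for all $N$ and $\pi$. To see this, let $A=I_2$ and choose $u_t \perp y_t$, with one exception: whenever $N$ divides $t+1$, independently and with probability $\pi$, choose $u_t$ at $45^\circ$ to $y_t$. With the counter stored in $\zeta$, this method satisfies both definitions. Its error never vanishes, and the $k$th strict decrease of the norm occurs at a time of mean $kN/\pi$. No valid $\tau_k$ can come earlier.

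Nothing below is needed for Theorem \ref{theorem-main}. We now turn to the particular stopping times and factors constructed in \cite{PJM2021}. The factors come from Meany's inequality \cite{meany1969}, as extended to dependent directions in \cite{PJM2019}. We give a direct proof, using the auxiliary vectors of Kwapie\'n and Mycielski \cite{kwapien2001}.

\begin{lemma} \label{lemma-meany}
Let $v_1,\ldots,v_m$, with $m \geq 1$, be the active directions among $u_s,\ldots,u_{t-1}$, in order. Let $\Pi$ be the orthogonal projection onto their span, and let the columns of $G$ be those $v_i$ that lie outside $\linspan{v_1,\ldots,v_{i-1}}$. Then
\[
\norm{y_t}^2 \leq \norm{y_s}^2 - \det(G'G)\norm{\Pi y_s}^2 .
\]
\end{lemma}
\begin{proof}
Put $Q_0=I$, $Q_i=(I-v_iv_i')Q_{i-1}$ and $g_i=Q_{i-1}'v_i$, so that $y_t=Q_my_s$. Let $H$ be obtained from $G$ by replacing each column $v_i$ with $g_i$. Summing the identities $Q_{i-1}'Q_{i-1}-Q_i'Q_i=g_ig_i'$ gives
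\[
I \succeq I-Q_m'Q_m = \sum_{i=1}^m g_ig_i' \succeq HH' .
\]
Since $g_i-v_i \in \linspan{v_1,\ldots,v_{i-1}}$, we have $H=GU$ with $U$ unit upper triangular. So $H$ and $G$ have the same range, and $\det(H'H)=\det(G'G)$. The nonzero eigenvalues of $HH'$ are therefore at most one and have product $\det(G'G)$, so each is at least $\det(G'G)$. Hence, $I-Q_m'Q_m \succeq \det(G'G)\Pi$. Evaluate both quadratic forms at $y_s$.
\end{proof}

Write $T_k$ for the stopping times of \cite{PJM2021}. They start from $T_0=0$. If $y_{T_k}=0$, then $T_{k+1}=T_k+1$ and $\gamma_k=0$. Otherwise,
\[
T_{k+1} = \inf\left\lbrace t>T_k : y_t \neq y_{t-1},~ y_t \in \linspan{y_{T_k},\ldots,y_{t-1}} \right\rbrace ,
\]
and we let $G_k$ and $\Pi_k$ be the matrices of Lemma \ref{lemma-meany} for $s=T_k$ and $t=T_{k+1}$.

\begin{corollary} \label{corollary-original}
In the setting of Theorem \ref{theorem-main}, $\E{T_k} \leq krN/\pi$. Moreover, if $y_{T_k} \neq 0$, then $\norm{y_{T_{k+1}}}^2 \leq \gamma_k\norm{y_{T_k}}^2$ with
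\begin{equation} \label{eq-gamma}
\gamma_k = 1-\det(G_k'G_k)\,\frac{\norm{\Pi_ky_{T_k}}^2}{\norm{y_{T_k}}^2} \in [0,1).
\end{equation}
\end{corollary}
\begin{proof}
The times $\tau_1,\tau_2,\ldots$ of Theorem \ref{theorem-main} list the $t \geq 1$ for which $y_t \neq y_{t-1}$ or $y_t=0$. If $y_{T_k} \neq 0$, each of them strictly between $T_k$ and $T_{k+1}$ raises the dimension of $\linspan{y_{T_k},\ldots,y_t}$, which starts at one and cannot exceed $r$. So $T_{k+1}$ is among the next $r$ of these times, and this is also true if $y_{T_k}=0$. By induction, $T_k \leq \tau_{rk}$, which gives the first claim. The first active direction from time $T_k$ onward is not orthogonal to $y_{T_k}$, so $\Pi_ky_{T_k} \neq 0$. Lemma \ref{lemma-meany} now gives the second claim.
\end{proof}

The factor in \cite{PJM2021} is $1-\min\det(G'G)$, where the minimum runs over maximal linearly independent sets of active directions between $T_k$ and $T_{k+1}$. It rests on the assertion, contained in \cite[Lemma 4.2]{PJM2021}, that $\Pi_ky_{T_k}=y_{T_k}$. Whenever this equality holds, \eqref{eq-gamma} is at least as good. However, the equality can fail, because a method can move at every iteration while ignoring one equation forever. This obstruction is known for products of projections (see \cite[\S1]{borodin2023}), and the next result shows that Definition \ref{definition-exploratory} does not exclude it.

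\begin{proposition} \label{proposition-counter}
Let
\[
A=\begin{bmatrix} 1&0&0\\ 1&1&0\\ 0&0&1 \end{bmatrix}, \qquad b=0, \qquad x_0=(0,1,1)' .
\]
Consider the row-action method that selects the first violated equation, or the first equation if none is violated. It is $1$-Markovian and exploratory with $\pi=1$. It has three possible directions, and every linearly independent set of them has Gram determinant at least $1/2$. Nevertheless, $\norm{y_t} \geq 1$ for all $t$.
\end{proposition}
\begin{proof}
The selection depends only on $x_t$. As $A$ is invertible, $y_t=x_t$, and any nonzero $y_0$ violates some equation. The selected row is then not orthogonal to $y_0$, and so not to any subspace containing $y_0$. The Gram determinants of sets of normalized rows are $1$ and $1/2$. Finally, by induction, the method alternates between the second and first equations, with
\[
y_{2k}=(0,\,2^{-k},\,1)' \quad\text{and}\quad y_{2k+1}=(-2^{-k-1},\,2^{-k-1},\,1)' . \qedhere
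\]
\end{proof}

In this example, $y_0,y_1,y_2$ span $\mathbb{R}^3$, so $T_1=3$, while the directions used span only a plane. The factor claimed in \cite{PJM2021} is $1/2$, but $\norm{y_3}^2/\norm{y_0}^2=9/16$. The gap in \cite[Lemma 4.2]{PJM2021} is in the Gram--Schmidt step: the process starts from an iterate, so its later vectors need not lie in the span of the search directions.

Corollaries 4.7 and 4.9 of \cite{PJM2021} imply that $y_t \to 0$ if, in addition to the hypotheses of Theorem \ref{theorem-main}, the directions form a finite set or the expected Gram determinant is bounded away from zero. The example meets both conditions. Hence, both corollaries fail for every choice of stopping times, as does the finite-set result \cite[Corollary 3.8]{PJM2022}.

To obtain convergence, we ask that some direction in each window be not too close to orthogonal to the error. This is a probabilistic, windowed relative of the weak greedy condition of Temlyakov \cite{temlyakov2000}; compare \cite[Theorem 2]{borodin2023}.

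\begin{definition}[Exploratory with a Margin] \label{definition-margin}
A method has margin $\epsilon \in (0,1)$, with constants $N$ and $\pi$, if for every $t$,
\begin{equation} \label{eq-margin}
\condPrb{\max_{t \leq j<t+N}|u_j'y_t| > \epsilon\norm{y_t}}{\mathcal{F}^t} \geq \pi
\quad\text{on } \lbrace y_t \neq 0 \rbrace .
\end{equation}
\end{definition}

Setting $\epsilon=0$ in \eqref{eq-margin} returns \eqref{eq-explore}, and no Markov property is required. The proof of Theorem \ref{theorem-main} now needs one more estimate, of a kind that is standard for almost cyclic projections (see \cite{bauschke1996,borodin2023}).

\begin{corollary} \label{corollary-rate}
Under Definition \ref{definition-margin}, there are stopping times $\tau_k$ such that, for all $k \geq 0$,
\[
\E{\tau_k} \leq kN/\pi
\quad\text{and}\quad
\norm{y_{\tau_k}}^2 \leq (1-\epsilon^2/N)^k\norm{y_0}^2 .
\]
In particular, $y_t \to 0$ with probability one.
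\end{corollary}
\begin{proof}
Let $t \leq j<t+N$. Using $u_j \perp y_{j+1}$, the Cauchy--Schwarz inequality and \eqref{eq-pythagoras},
\[
|u_j'y_t|^2 \leq \norm{y_t-y_{j+1}}^2 \leq \Bigg(\sum_{i=t}^{t+N-1}|c_i|\Bigg)^2 \leq N\left(\norm{y_t}^2-\norm{y_{t+N}}^2\right).
\]
So \eqref{eq-margin} implies \eqref{eq-window} with $\rho=1-\epsilon^2/N$, and Lemma \ref{lemma-wait} applies. The whole sequence converges because $\norm{y_t}$ is nonincreasing.
\end{proof}

Conversely, every method that has a rate of this form, uniformly over the states it reaches, has a margin.

\begin{proposition} \label{proposition-necessary}
Let $\gamma \in [0,1)$ and $K>0$. Suppose that for every $t$ there is a stopping time $\sigma \geq t$ with $\cond{\sigma-t}{\mathcal{F}^t} \leq K$ and $\norm{y_\sigma}^2 \leq \gamma\norm{y_t}^2$. Then Definition \ref{definition-margin} holds with $N=\lceil 2K \rceil$, $\pi=1/2$ and any positive $\epsilon<(1-\sqrt{\gamma})/\sqrt{N}$.
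\end{proposition}
\begin{proof}
By Markov's inequality, $\condPrb{\sigma \leq t+N}{\mathcal{F}^t} \geq 1/2$. On this event, $\norm{y_{t+N}} \leq \sqrt{\gamma}\norm{y_t}$. Since $\sum_{j \geq t}c_j^2 \leq \norm{y_t}^2$ by \eqref{eq-pythagoras}, it follows that
\begin{align*}
(1-\sqrt{\gamma})\norm{y_t}^2 &\leq y_t'(y_t-y_{t+N}) = \sum_{j=t}^{t+N-1}c_j\,u_j'y_t \\
&\leq \sqrt{N}\norm{y_t}\max_{t \leq j<t+N}|u_j'y_t| . \qedhere
\end{align*}
\end{proof}

\section{Applications}
\label{section-applications}
The applications in \cite[\S5]{PJM2021} rely on the two corollaries refuted above. We now check that the standard solvers treated there have a margin, so that Corollary \ref{corollary-rate} gives their geometric convergence.

\subsection{Independent Directions and Streaming Equations}
Suppose that the $w_t$ are identically distributed and that each $w_t$ is independent of $\mathcal{F}^t$. Examples are randomized Kaczmarz, randomized coordinate descent and vector sketching \cite{strohmer2009,leventhal2010,gower2015}.

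\begin{proposition} \label{proposition-iid}
Suppose $\Prb{u_0'v \neq 0}>0$ for each unit vector $v \in \row(M)$, and let $\pi_0$ be the infimum of these probabilities. Then $\pi_0>0$, and for every $\pi \in (0,\pi_0)$ the method has a margin with constants $N=1$ and $\pi$.
\end{proposition}
\begin{proof}
The function $v \mapsto \E{(u_0'v)^2}$ is continuous and positive on the unit sphere of $\row(M)$, and it is at most $\Prb{u_0'v \neq 0}$. By compactness, $\pi_0>0$. If no margin works for $\pi$, there are unit vectors $v_m \in \row(M)$ with $\Prb{|u_0'v_m|>1/m}<\pi$ for all $m \geq 2$. Along a subsequence, $v_m \to v$. Fatou's lemma then gives $\Prb{u_0'v \neq 0} \leq \pi<\pi_0$, a contradiction.
\end{proof}

The choice $\pi=\pi_0/(1+\pi_0)$ gives $\E{\tau_k} \leq k(1+1/\pi_0)$, and the geometric bound holds for every $k$ rather than only eventually. A stream of independent, identically distributed, consistent equations $\alpha_t'x=\beta_t$ with $\alpha_t \neq 0$ is the case $M=I$ and $w_t=\alpha_t$. The hypothesis of Proposition \ref{proposition-iid} then holds whenever $\E{\alpha_0\alpha_0'}$ is positive definite.

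\subsection{Greedy and Cyclic Selection}
From here on, let $M'w_t$ range over nonzero vectors $h_1,\ldots,h_q$ that span $\row(M)$. By compactness,
\[
\kappa = \min_{\substack{v \in \row(M)\\ \norm{v}=1}} \frac{\max_i|h_i'v|}{\max_i\norm{h_i}} > 0 .
\]
Call an index \emph{greedy} for $y \in \row(M)$ if it maximizes either the residual $|h_i'y|$ or the distance $|h_i'y|/\norm{h_i}$. In both cases, $|h_i'y|/\norm{h_i} \geq \kappa\norm{y}$. Thus, any $\epsilon \in (0,\kappa)$ is a margin, provided that a greedy index for $y_t$ is selected during iterations $t,\ldots,t+N-1$ with conditional probability at least $\pi$.

For the maximum residual and maximum distance rules \cite{agmon1954,motzkin1954} and their column-action versions, this holds with $N=\pi=1$. For a fixed cyclic order, it holds with $N=q$ and $\pi=1$. If the order is reshuffled after each sweep, it holds with $N=2q-1$ and $\pi=1$, because each window of that length contains a complete sweep.

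\subsection{Mixtures of Greedy and Random Selection}
Suppose that a method selects greedily from a random subset, as in \cite{haddock2019}, and that each index enters the subset with conditional probability at least $p>0$. Then the preceding criterion holds with $N=1$ and $\pi=p$. If a method instead selects uniformly among the $m$ largest residuals, it holds with $N=1$ and $\pi=1/m$. In the method of \cite{bai2018}, the squared distance of every candidate is at least half of the largest one, so any $\epsilon \in (0,\kappa/\sqrt{2})$ is a margin with $N=\pi=1$.

On the other hand, the threshold and the selection probabilities cannot both be arbitrary. Indeed, the method of Proposition \ref{proposition-counter} admits every violated equation as a candidate and puts all of its probability on the first.

\section{Conclusion}
\label{section-conclusion}
We derived the main theorem of \cite{PJM2021}, with the optimal bound $\E{\tau_k} \leq kN/\pi$, from the Pythagorean identity and a geometric waiting time. The hypotheses of that theorem guarantee repeated strict descent, but they do not guarantee convergence to a solution, even with finitely many directions. To obtain a uniform geometric rate, the designer of an adaptive solver should verify the exploratory condition with a margin, and the same short argument then applies.

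\end{document}
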